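# The Round Complexity of Distributed Selection for a Predefined Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

When search results must be shown in a fixed order, such as by price, the system can only choose which items to keep. The best choice depends on the whole list, which is spread over many machines. We determine how many rounds of communication a near-optimal choice requires, for additive quality measures with non-increasing position weights and for $n$ items whose attributes and relevances have $O(\log n)$ bits. For fixed $\varepsilon$, a deterministic protocol attains $1-\varepsilon$ of the global optimum on every list in $O(t)$ rounds with messages of $n^{1/t^2}\operatorname{polylog} n$ bits. With polylogarithmic messages this gives $O(\sqrt{\log n/\log\log n})$ rounds. We prove that this is optimal for worst-case weights, even for randomized constant-factor approximation. With the same message size, one round suffices for DCG@$k$ and RBP, whereas untruncated reciprocal-rank weights take $\Theta(\log\log n)$ rounds.

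## 1. Introduction

A user who sorts offers by price fixes the order of the result page, and the search system controls quality only by leaving items out. These decisions depend on each other. Suppose the first two positions have weights $1$ and $1/2$. A cheap item of relevance 3 should be shown if it is the only candidate. It should be hidden if another machine holds a more expensive item of relevance 10, because $3+10/2<10$.

Spirin et al. (2015) compute the best selection by dynamic programming over the whole list. Ustimenko et al. (2019) pointed out that no first-stage engine of a large search system sees that list. They therefore introduced *learning to select with order* (LSO), where a local rule decides on each item from its features. The resulting learning problem is non-convex, and a gap to the global optimum remains. In their experiments, the best learned rule improves on the production baseline by 4.33%, while the global optimum improves on it by 14.44%.

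This raises the question behind the local formulation: how much must the engines communicate to select as well as a global algorithm? Since latency is the main constraint, we count rounds of short messages. Table 1 summarizes the answer.

*Table 1.* **Rounds for a $(1-\varepsilon)$-optimal selection with polylogarithmic messages, for fixed $\varepsilon$**

| Position weights | Rounds |
|---|---|
| DCG@$k$ for any $k$; RBP; $j^{-a}$ for fixed $a\ge0$, $a\ne1$ | one suffices |
| $1/j$, untruncated (DCG-RR) | $\Theta(\log\log n)$ |
| Worst non-increasing weights | $\Theta(\sqrt{\log n/\log\log n})$ |

We make **four contributions**:

(1) We give a protocol for all non-increasing weights that makes no distributional assumption on the items or their placement (Sections 4.1–4.3).

(2) We give faster protocols for the standard additive measures (Section 4.4). Among power-law weights, only $1/j$, the discount optimized by Ustimenko et al., needs repeated interaction.

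(3) We prove the two lower bounds of Table 1. They hold for randomized protocols and every constant approximation factor (Section 5).

(4) We deduce that pointwise relevance prediction followed by our protocols competes with every feature-based rule, local or global, up to a factor $1-\varepsilon$ and the prediction error (Section 2.3).

## 2. Problem Setting

### 2.1. Between Local and Global Selection

Items are divided arbitrarily among any number of *engines*. A *coordinator*, the meta-search engine, has no input. In one *round*, all engines simultaneously send $b$-bit messages to the coordinator, which returns a $b$-bit reply to each. We call $b\ge1$ the *bandwidth*. After the last round, each engine decides which of its items to keep. A local rule is thus a protocol with zero rounds.

### 2.2. Problem Formulation

There are at most $n$ items. Each has a *key* in $[n^2]=\{1,\dots,n^2\}$ and a relevance in $\{0,\dots,n^2\}$. A key encodes the sorting attribute and a tie-breaker, so keys are distinct. We picture keys increasing from left to right. The upper bounds hold for any fixed polynomial range.

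All parties know $n$ and weights $1=w_1\ge\dots\ge w_n\ge0$. Put $W(j)=w_1+\dots+w_j$. A selection $S$ whose relevances in key order are $r_1,r_2,\dots$ has quality
$$Q(S)=\sum_j w_jr_j .$$
Let $\mathrm{OPT}=\max_SQ(S)$. A protocol is *$\alpha$-approximate* if its expected quality is at least $\alpha\,\mathrm{OPT}$ on every input.

DCG@$k$ has $w_j=1/\log_2(j+1)$ for $j\le k$ and zero weights afterwards. RBP has geometric weights. DCG-RR has $w_j=1/j$ for all $j\le n$.

### 2.3. Results

**Theorem 1** *For all weights, all $\varepsilon\in(0,1)$ and all integers $t\ge1$, there is a deterministic $(1-\varepsilon)$-approximate protocol with $O(t/\varepsilon^2)$ rounds and bandwidth $n^{1/t^2}\operatorname{poly}(\varepsilon^{-1}\log n)$.*

**Theorem 2** *For every $\alpha\in(0,1]$ there is $\kappa>0$ with the following property. For all $n$ and $t\ge1$, there are weights for which every randomized $\alpha$-approximate $t$-round protocol has bandwidth at least $\kappa n^{\kappa/t^2}/t^5$. This holds already with $O(t/\alpha^2)$ engines.*

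Taking $t$ proportional to $\sqrt{\log n/\log\log n}$ gives the last row of Table 1. The next two theorems give the other rows.

**Theorem 3** *Let $\Lambda\ge1$ and $\beta\in(0,1]$. Suppose that $W(j)\le\Lambda(j/R)^\beta W(R)$ whenever $j\le R$ and $w_R>0$. Then there is a deterministic one-round $(1-\varepsilon)$-approximate protocol with bandwidth $(\Lambda\varepsilon^{-1}\log n)^{O(1/\beta)}$. For fixed $\varepsilon$, one round with polylogarithmic bandwidth suffices for DCG@$k$, for RBP, and for $w_j=j^{-a}$ with fixed $a\ge0$, $a\ne1$.*

**Theorem 4** *Consider DCG-RR, fix $\varepsilon,\alpha\in(0,1)$, and let $t\ge1$.*

*1) There is a deterministic $(1-\varepsilon)$-approximate protocol with $O(t)$ rounds and bandwidth $n^{2^{-t}}\operatorname{polylog}n$.*

*2) Every randomized $\alpha$-approximate $t$-round protocol has bandwidth at least $\kappa n^{\kappa^t}/t^5$, where $\kappa>0$ depends only on $\alpha$.*

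These results concern known scores, but they transfer to learned ones. Let $\mu_i$ be the expected relevance of item $i$ given the features of the whole list. Let $\hat r_i$ be a feature-based prediction in the allowed range. Write $\|e\|_w=\sum_jw_j|e|_{(j)}$, with the absolute values sorted in decreasing order.

**Corollary 1** *Let $\hat S$ be the output of a $(1-\varepsilon)$-approximate protocol run on $\hat r$. For every selection $S$ determined by the features of the whole list,*
$$\mathbb E\,Q(\hat S)\ge(1-\varepsilon)\,\mathbb E\,Q(S)-2\,\mathbb E\|\hat r-\mu\|_w .$$

*Proof.* Given the features, the expected quality of a selection is its quality under $\mu$. This differs from its quality under $\hat r$ by at most $\|\hat r-\mu\|_w$. Apply this to $\hat S$ and to $S$. ∎

## 3. Related Work

The closest algorithms are those of Nardini et al. (2019; 2021), who accelerate the dynamic program of Spirin et al. (2015) by pruning. For a page of $k$ results, their approximate method retains $O(k\varepsilon^{-1}\log(k/\varepsilon))$ candidates. Forwarding such candidates takes bandwidth at least linear in $k$ in the worst case. Theorem 3 replaces this by a polylogarithm of $n$ for every $k\le n$. We know of no earlier round lower bound for selection with order.

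Trade-offs between rounds and communication have been studied for skylines (Zhang & Zhang, 2016). Koo (2024) computes longest increasing subsequences in few rounds, with polynomial memory per machine. Neither problem has position weights.

We borrow several tools. Reporting keys at geometric ranks is the idea behind biased quantile summaries (Cormode et al., 2005), and our packets resemble exponential histograms (Datar et al., 2002). Discarding the cheapest of several ranges of levels is the shifting technique (Baker, 1994). Greedy packing and submodular uncrossing are standard. Our round elimination follows Alon et al. (2015), who used it for matching markets, and the first-moment bound on monotone subsequences is classical (Hammersley, 1972). The new ingredients are the search procedure of Lemma 2, the structural Lemma 4, and the hard lists of Section 5.

## 4. Approach

We define a tree of key intervals that is too large to communicate. We show that it can be searched in a number of rounds proportional to the depth of a good solution, and then that a good solution exists at small depth. We assume $\varepsilon\le1/10$ and prove guarantees of $1-O(\varepsilon)$, which suffices after rescaling $\varepsilon$.

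### 4.1. Plans and Cells

**Rounding** Discard items of relevance zero, and set weights below $\varepsilon/n$ to zero. Round the other relevances and weights down to integer powers of $1+\varepsilon$. Since OPT is at least the largest relevance, this loses at most $3\varepsilon\,\mathrm{OPT}$. For the rest of Section 4, $Q$ and OPT refer to the rounded instance, and selections use only positions of positive weight.

There are now $K=O(\varepsilon^{-1}\log n)$ relevance values, called *grades*. Positions of equal positive weight form $F=O(\varepsilon^{-1}\log(n/\varepsilon))$ consecutive *runs*. Run $f$ has $s_f$ positions of weight $v_f>\varepsilon/(2n)$.

A *plan* partitions $[n^2]$ into consecutive, possibly empty intervals $I_1,\dots,I_F$. Its value is
$$\sum_f v_f\operatorname{Top}_{s_f}(I_f),$$
where $\operatorname{Top}_s$ sums the $s$ largest relevances, or all of them if there are fewer. Selecting the items counted here gives at least this quality, because those from $I_f$ land among the first $s_1+\dots+s_f$ positions.

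**Splitting** Fix $B\ge2$. An interval is *nontrivial* if it has more than one key. We write $N(I)$ for the number of items of a given grade in $I$. All inequalities involving $N$ are meant for every grade.

**Lemma 1** *In two rounds with bandwidth $O(BK\log^2n)$, the coordinator can partition an interval $g$ into $O(BK\log n)$ intervals and learn every engine's grade counts in each. Every nontrivial part $g'$ satisfies*
$$B\,N(g')\le\min\{N(\text{part of }g\text{ left of }g'),\ N(\text{part of }g\text{ right of }g')\}.\tag{1}$$

*Proof.* Let $\eta=1/(3B)$ and fix a grade. Each engine reports the keys of rank $\lceil(1+\eta)^i\rceil$, $i\ge0$, among its items of this grade in $g$. Let $E(z)$ be the sum over engines of the largest reported rank with key at most $z$, taken as zero if there is none. The true count up to $z$ lies between $E(z)$ and $(1+\eta)E(z)$.

For each $i\ge0$, mark the first key at which $E$ reaches $(1+\eta)^i$. Across an interval without marks, the true count either stays zero or grows by a factor at most $(1+\eta)^2\le1+1/B$. Do the same from the right, and for all grades. The parts are the marked keys and the maximal unmarked intervals. The second round collects the counts. ∎

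Applying this deterministic split recursively to $[n^2]$ defines a tree of *cells*, with the root at depth 0. A single-key cell is its own only child. The cells of each depth partition $[n^2]$. An interval is *$d$-aligned* if it is a union of depth-$d$ cells, and a plan is $d$-aligned if all its intervals are.

### 4.2. Searching the Tree

**Lemma 2** *Let $H\ge1$. There is a deterministic protocol with $O(H/\varepsilon)$ rounds and bandwidth $B\operatorname{poly}(\varepsilon^{-1}\log n)$ whose quality is at least $1-2\varepsilon$ times the value of every $H$-aligned plan.*

*Proof.* The coordinator maintains a partition into cells with known counts, starting from the root. Number the current cells $1,\dots,G$. A *relaxed plan* is a sequence
$$\tfrac12=\xi_0\le\xi_1\le\dots\le\xi_F=G+\tfrac12$$
of multiples of $1/2$. Run $f$ receives all cells with numbers in $[\xi_{f-1},\xi_f]$, and the value is computed as for a plan. If $\xi_f$ is an integer, we call that cell *shared*, since its items may be counted more than once.

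Let $\nu=\lceil F/\varepsilon\rceil$. One *phase* starts with $Z=\emptyset$ and repeats the following $\nu$ times: find a best relaxed plan that shares no cell of $Z$, and add its shared cells to $Z$. Each step is a dynamic program on known counts and needs no communication. The phase ends by splitting the at most $\nu F$ cells of $Z$ in parallel.

After $\lceil H/\varepsilon\rceil$ phases, the coordinator finds the best plan made of current cells. It tells each engine how many items of each grade to keep in each interval.

Fix a phase, and let $V$ be the smallest value among its $\nu$ relaxed plans. We establish two facts.

*Some plan made of current cells has value at least $(1-\varepsilon)V$.* For each $f$, sort the $\nu$ values of $\xi_f$ as $\xi_f^{(1)}\le\dots\le\xi_f^{(\nu)}$. Each $\xi^{(i)}$ is again a relaxed plan. Since $\operatorname{Top}_s$ is submodular, for $\xi\le\xi'\le\zeta'\le\zeta$ we have
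$$\operatorname{Top}_s[\xi,\zeta']+\operatorname{Top}_s[\xi',\zeta]\ge\operatorname{Top}_s[\xi,\zeta]+\operatorname{Top}_s[\xi',\zeta'].$$
For each run, repeatedly exchanging the right ends of strictly nested ranges produces the sorted pairing. Hence the sorted relaxed plans have total value at least $\nu V$.

For $a\in\{1-F,\dots,\nu-1\}$, give run $f$ its range in $\xi^{(a+f)}$ if $1\le a+f\le\nu$, and nothing otherwise. If runs $f<f'$ both receive ranges, then
$$\xi_f^{(a+f)}\le\xi_f^{(a+f+1)}\le\xi_{f'-1}^{(a+f')}.$$
The first two numbers come from different original relaxed plans, so they are not the same integer. The ranges therefore contain disjoint sets of cells in the correct order, and they extend to a plan. Every range of every $\xi^{(i)}$ is used for exactly one $a$. Some $a$ thus gives value at least $\nu V/(\nu+F)\ge(1-\varepsilon)V$.

*In some phase, $V\ge(1-\varepsilon)V^*$, where $V^*$ is the value of a given $H$-aligned plan.* Turn that plan into a relaxed plan as follows. Keep the cuts that lie between current cells. If a cut divides a cell outside the phase's final set $Z$, share that cell. If it divides a cell in $Z$, move it to the left end of that cell. The result was admissible in all $\nu$ steps, so its value is at most $V$.

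This conversion loses only items that lie in a divided cell of $Z$. Such a cell has depth less than $H$ and is split in this phase. Each item is therefore lost in at most $H$ phases. The losses sum to at most $HV^*$ over all phases, so one of them is at most $\varepsilon V^*$.

Splitting never removes an available plan, so the two facts prove the lemma. ∎

### 4.3. Good Solutions at Small Depth

Call a selection *$H$-regular* if, for each depth-$H$ cell and each grade, it takes a prefix of the items of that grade in that cell.

**Lemma 3** *If $S$ is $H$-regular, some $(H+1)$-aligned plan has value at least $(1-F/B)Q(S)$.*

*Proof.* For each $f<F$, place a cut after the last item of $S$ in runs $1,\dots,f$. Move each cut left to the nearest boundary of depth $H+1$. An item leaves its run's interval only if it lies in a cell $g'$ divided by an original cut.

If $S$ takes an item of some grade in $g'$, regularity forces it to take all items of that grade to the left of $g'$ in the parent cell. By (1), these are at least $B$ times as numerous, and their weights are no smaller. So the items in $g'$ contribute at most $Q(S)/B$. Sum over the cuts. ∎

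The next lemma is the source of the exponent $1/t^2$. We divide the weights into $t$ groups, each spanning a factor of about $n^{1/t}$. If a run is confined to a deep cell, then $t$ levels higher there are $B^t$ times as many items of the same grades. Once $B^t$ sufficiently exceeds $n^{1/t}$, this surplus lets us serve the runs of a group together, whatever the order of the items.

**Lemma 4** *Let $S$ be a nonempty selection with $w_{|S|}>1/\Delta$. Let $t\ge1$, $B\ge(FK/\varepsilon)\Delta^{1/t^2}$ and $H=2t\lceil1/\varepsilon\rceil$. Then there is an $H$-regular selection $S'$ with $|S'|\le|S|$ and $Q(S')\ge(1-3\varepsilon)Q(S)$. It lies in an $H$-aligned interval $[1,y]$, where $y$ is at most the last key of $S$.*

*Proof.* For each run $f$ used by $S$, let $I_f$ be the smallest interval containing its items. These intervals are disjoint. The *depth* of $f$ is the largest depth of a nontrivial cell containing $I_f$.

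Choose $d\in\{0,2t,\dots,H-2t\}$ so that the runs with depth in $[d,d+2t)$ contribute at most $\varepsilon Q(S)$, and discard those runs. Call a remaining run *wide* if its depth is less than $d$, and *narrow* otherwise. We build $S'$ from disjoint intervals, called *pieces*.

**Wide runs** The piece of a wide run $f$ is the union of the depth-$(d+1)$ cells contained in $I_f$. At most two other cells of that depth meet $I_f$, and they are nontrivial. Let $g'$ be one of them. Its parent is nontrivial and has depth $d$, so it does not contain $I_f$. Hence $I_f$ covers the whole part of the parent on one side of $g'$, and (1) gives $N(g')\le N(I_f)/B$.

The piece thus keeps a fraction at least $1-2/B\ge1-2\varepsilon$ of each grade in $I_f$. Select its most relevant items, at most as many as $S$ had in run $f$, breaking ties to the left. Their total relevance is at least $1-2\varepsilon$ times the original one.

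**Narrow runs** Let $M=\Delta^{1/t}$. Assign a narrow run $f$ to the *group* $p\in[t]$ with $M^{-p}<v_f\le M^{1-p}$. Let $g_j(f)$ be the depth-$j$ cell containing $I_f$. It exists and is nontrivial for all $j\le d+2t$. Define the *margin* $E_f$ as the part of $g_{d+p}(f)$ to the left of $g_{d+p+1}(f)$. Repeated use of (1) gives
$$N(E_f)\ge B^{2t-p}N(g_{d+2t}(f))\ge B^tN(I_f).\tag{2}$$

A *bundle* consists of all narrow runs with the same group $p$ and the same cell $g_{d+p}$. Its runs are consecutive among the remaining runs, because groups are monotone in $f$ and no wide run fits inside that cell. The piece $E$ of a bundle is the margin of its last run. It contains the margins of all runs in the bundle.

Suppose the bundle holds $q$ items of $S$ and contributes $u$. Call a grade *scarce* if $E$ has fewer than $q$ items of it. There are two cases.

- Scarce grades contribute at most $\varepsilon u$. Select the first $q$ items in $E$ of the highest grade that is not scarce. In the bundle's positions they give at least $(1-\varepsilon)u$.
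- Otherwise, some scarce grade contributes at least $\varepsilon u/(FK)$ within a single run. Select all items of that grade in $E$. They fit in the bundle's positions, whose weights differ by a factor at most $M$. By (2), they give at least $B^t\varepsilon u/(FKM)\ge u$.

**Order of the pieces** A bundle's piece lies in a depth-$(d+1)$ cell that contains the bundle's original items. That cell is not part of any wide piece, so it lies on the correct side of each.

Now take two bundles with last runs $f<f'$ and groups $p\le p'$. If $p=p'$, their pieces lie in distinct cells of depth $d+p$, in the correct order. If $p<p'$, then $E_f$ lies to the left of $g_{d+p+1}(f)$, while $E_{f'}$ lies inside $g_{d+p+1}(f')$, which is the same cell or a later one.

So the pieces are disjoint and follow the order of their runs. No piece supplies more items than it replaces. Each selected item therefore lands no later than the position used for it above, which proves the quality bound. Every piece is $(d+t+1)$-aligned, hence $H$-aligned, and ends no later than the last key of $S$. In each piece we took a prefix of each grade, so $S'$ is $H$-regular. ∎

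*Proof of Theorem 1.* Take $\Delta=2n/\varepsilon$ and $B=(FK/\varepsilon)\Delta^{1/t^2}$. Applied to an optimal selection, Lemmas 4 and 3 give an $O(t/\varepsilon)$-aligned plan of value $(1-O(\varepsilon))\mathrm{OPT}$. Apply Lemma 2. ∎

### 4.4. Standard Quality Measures

**One round** We use the exchange property stated as Corollary 1 by Ustimenko et al. (2019), and include its proof in the form we need.

*Proof of Theorem 3.* Among optimal selections, let $S$ have the largest sum of keys. We claim that $S$ contains a suffix of each grade. Otherwise, some unselected item $z$ follows a selected item of equal relevance. Add $z$, and remove the last selected item before $z$ whose relevance is at most that of $z$. The selected items between the two have larger relevance, so no prefix sum of the selected relevances decreases. Since the weights are non-increasing, $Q$ does not decrease. But the sum of keys grows, a contradiction.

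Let $\delta=(\varepsilon/(2\Lambda FK))^{1/\beta}$. Each engine scans each grade from the right and forms *packets* of consecutive items. After $\rho$ items have been packed, the next packet takes up to $\max\{1,\lfloor\delta\rho\rfloor\}$ items, with fewer only at the end of the scan. The engine sends the grade, size and two end keys of each of its $O(K\delta^{-1}\log n)$ packets. By dynamic programming over these keys, the coordinator finds the best plan when only packets lying wholly inside an interval are counted. It replies with the number of items to keep from each packet.

Consider the plan that cuts between the runs of $S$. Fix a cut and a grade $r$ with $R\ge1$ items in $S$. The cut divides at most one packet of this grade per engine. If that packet contains an item of $S$, then the engine's $\rho$ later items of the grade are all in $S$, and the packet has size at most $\delta\rho$. So at most $\delta R$ selected items are lost. After rounding, the hypothesis holds with $2\Lambda$, so these items contribute at most
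$$rW(\lfloor\delta R\rfloor)\le2\Lambda\delta^\beta\,rW(R)\le2\Lambda\delta^\beta\,\mathrm{OPT}.$$
Summing over cuts and grades bounds the loss by $\varepsilon\,\mathrm{OPT}$.

It remains to check the listed measures. If all positive weights are at least $\theta$, the hypothesis holds with $\Lambda=1/\theta$ and $\beta=1$. This covers DCG@$k$. For RBP, first delete the weights below $\varepsilon$. The deleted tail of a selection contributes at most $\varepsilon$ times its quality as a selection on its own, hence at most $\varepsilon\,\mathrm{OPT}$. For $j^{-a}$ with $a>1$, truncate at a constant position beyond which the weights sum to at most $\varepsilon$. For $a<1$, take $\beta=1-a$ and $\Lambda=1/(1-a)$. ∎

**Reciprocal ranks** Here we apply Lemma 4 only to the top of the list. The remaining positions form few layers, and each layer costs one level of the tree.

*Proof of Theorem 4, part 1.* Put $j_0=\max\{\lceil n^{2^{-t-6}}\rceil,j_\varepsilon\}$ and $j_{\ell+1}=\lceil j_\ell^{1+\varepsilon}\rceil$. *Layer* $\ell\ge1$ consists of the positions in $(j_{\ell-1},j_\ell]$. Let $\omega_\ell$ be the sum of $1/j$ over it. Only $O(t/\varepsilon)$ layers meet $[n]$. For a large enough constant $j_\varepsilon$,
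$$3j_\ell\le j_{\ell+1}\le j_\ell^{1+2\varepsilon},\qquad\sum_\ell j_\ell/j_{\ell+1}\le\varepsilon,\qquad\omega_{\ell+2}\le(1+3\varepsilon)\omega_\ell .$$

Let $S$ be optimal. Choose an even $h\le2/\varepsilon$ such that layers $h+1$ and $h+2$ contribute at most $\varepsilon\,\mathrm{OPT}$, and discard them. Apply Lemma 4, with its parameter $t$ equal to 1, to the items of $S$ in the first $j_h$ positions. Since $j_h\le j_0^{64}$, we may take $\Delta=2j_0^{64}$ and $B=FK\Delta/\varepsilon=n^{2^{-t}}\operatorname{polylog}n$. We obtain a regular selection and an aligned boundary $y$ to its right.

For $\ell\ge h+3$, let $\rho_\ell$ be the $2j_{\ell-2}$-th largest relevance in layer $\ell$ of $S$. Put $\rho_\ell=0$ if the layer has fewer items, which can happen only in the last nonempty layer. The layer contributes at most
$$\rho_\ell\omega_\ell+2\,\mathrm{OPT}\,j_{\ell-2}/j_{\ell-1},$$
and the second terms sum to at most $2\varepsilon\,\mathrm{OPT}$.

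Process these layers in order while $\rho_\ell>0$. Suppose $y$ is a boundary of depth $d$, and let $z$ be the last key of the layer. Let $y'\le z$ be the nearest boundary of depth $d+1$. If $y'<z$, then $(y',z]$ lies in a nontrivial cell whose parent starts after $y$. By (1), the interval $(y,y']$ keeps at least half of each grade in $(y,z]$. It thus has at least $j_{\ell-2}$ items of relevance at least $\rho_\ell$. Append the first $j_{\ell-2}-j_{\ell-3}$ of them, and replace $y$ by $y'$.

These items land no later than the corresponding positions of layer $\ell-2$. They contribute at least $\rho_\ell\omega_{\ell-2}/(1+\varepsilon)$. The final selection is $O(t/\varepsilon)$-regular and has quality $(1-O(\varepsilon))\mathrm{OPT}$. Apply Lemmas 3 and 2. ∎

## 5. Lower Bounds

In the hard lists, each engine holds many clusters of items. One cluster per engine lies at a common hidden location, where the engines appear in order of decreasing relevance. The other clusters are decoys, and few of them can be used together. The construction needs $W$ to have several long plateaus.

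**Lemma 5** *Let $t\ge0$, $b\ge1$ and $C\ge t+2$ be integers, and put $A=4C^5b$ and $D=A^{t+1}$. Suppose positive integers $n_1<\dots<n_C$ satisfy*
$$D^2n_C\le n,\qquad W(D^2n_c)\le2W(n_c)\ \ (c\le C),\qquad W(n_{c+1})\ge4W(n_c)\ \ (c<C).\tag{3}$$
*Then every $\alpha$-approximate protocol for $C$ engines with $t$ rounds and bandwidth $b$ has $\alpha\le268\sqrt{(t+1)/C}$.*

Sections 5.1–5.3 prove the lemma. We let every engine see all messages, which only strengthens the protocol. Note that (3) implies $n_{c+1}>D^2n_c$.

### 5.1. Hard Lists

Put $T=(t+1)C$. Fix a concatenation $\sigma\in[C]^T$ of $t+1$ permutations of $[C]$ with no strictly monotone subsequence of length $k=\lceil4\sqrt T\rceil$. To see that one exists, take independent random permutations. Any $k$ given positions carry increasing values with probability at most $1/k!$, and likewise for decreasing values. The union bound gives $2\binom Tk/k!\le2(e^2T/k^2)^k<1$.

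Draw a *hidden word* $x\in[A]^T$ uniformly. Given $x$, build a tree $\mathcal T_c$ of words independently for each engine $c$, starting from the empty word. A node of length $\ell-1$ has all $A$ children if $\sigma_\ell=c$. Otherwise it has one child. The last letter of that child is $x_\ell$ if the node is a prefix of $x$, and is independent and uniform if not.

Each tree has $D$ leaves, and $x$ is one of them. The pair $(\mathcal T_c,x)$ can equivalently be generated by choosing all single-child letters independently and uniformly, and then choosing $x$ as a uniform leaf. Indeed, both procedures give the uniform distribution on pairs of a tree and one of its leaves.

For each leaf $z$, engine $c$ holds a *cluster* of $n_c$ items with keys $(z,c,i)$, $i\in[n_c]$, ordered lexicographically. Clusters with $z\ne x$ are *decoys*. There are at most $2Dn_C\le n$ items. Since $D^{2C}\le D^2n_C\le n$, the key range has size $D^CCn_C\le n^2$.

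Items of engine $c$ have relevance $1/W(n_c)$. Multiplying by $W(n_C)$ and rounding up gives integers in $[n]$ and changes quality ratios by a factor at most 2. We work with the unrounded values and account for this factor at the end.

**The optimum is large** Select the $C$ clusters at $x$. The first contributes 1. Cluster $c>1$ is preceded by at most $2n_{c-1}$ items, so by (3) it contributes at least $(W(n_c)-2W(n_{c-1}))/W(n_c)\ge1/2$. Hence $\mathrm{OPT}\ge C/2$.

**Chains of decoys are short** A decoy of engine $c$ first differs from $x$ at a position $\ell$ with $\sigma_\ell=c$. Consider a sequence of decoys with increasing keys and strictly increasing engine indices. Among those to the left of $x$, the positions $\ell$ increase. Among those to the right, they decrease. The two parts give an increasing and a decreasing subsequence of $\sigma$. The sequence therefore has length at most $8\sqrt T$.

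### 5.2. The Hidden Word Stays Hidden

Consider a game in which each engine outputs at most $C+1$ words after the communication ends. The engines *win* if one of these words is $x$. Let $\Gamma_d$ be the game built from the last $d$ permutations of $\sigma$. We show by induction that a protocol with $d-1$ rounds wins $\Gamma_d$ with probability at most
$$C(C+1)/A+(d-1)\sqrt{Cb/A}.\tag{4}$$

For $d=1$ there is no communication, and $x$ is uniform among each engine's $A$ leaves. A union bound gives (4).

For $d>1$, we may fix the protocol's randomness. Write $x=(\pi,x')$, where $\pi$ consists of the first $C$ letters. Let $Y_c$ be the subtree of $\mathcal T_c$ below $\pi$, and let $m_c$ be the first message of engine $c$. Then $(x',Y_1,\dots,Y_C)$ is an instance of $\Gamma_{d-1}$ independent of $\pi$.

The tree $\mathcal T_c$ consists of an initial path $\tau$ followed by $A$ independent branches $X_1,\dots,X_A$. The index $J$ of the branch containing $x$ is uniform and independent of $\mathcal T_c$. The branch $X_J$ consists of the remaining letters of $\pi$ together with $Y_c$. By the chain rule for mutual information and the independence of the branches,
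$$I(m_c;Y_c\mid\pi)\le I(m_c;X_J\mid\tau,J)=\frac1A\sum_{j=1}^AI(m_c;X_j\mid\tau)\le\frac bA .$$

Given $(\pi,x',Y)$, the trees are independent, and the law of $\mathcal T_c$ depends only on $(\pi,Y_c)$. So the joint law of $(\pi,x',Y,m)$ is
$$P(\pi)\,P(x',Y)\prod_cP(m_c\mid\pi,Y_c).$$
Its Kullback–Leibler divergence from $P(\pi)P(x',Y)\prod_cP(m_c\mid\pi)$ equals $\sum_cI(m_c;Y_c\mid\pi)\le Cb/A$. By Pinsker's inequality, the two laws have total variation distance at most $\sqrt{Cb/A}$.

Now play $\Gamma_{d-1}$ as follows. Sample $(\pi,m)$ publicly from $P(\pi)\prod_cP(m_c\mid\pi)$. Engine $c$ privately completes its input $Y_c$ to a tree, using the conditional law given $(\pi,Y_c,m_c)$, or arbitrarily if this event has probability zero. The engines run the remaining $d-2$ rounds. They keep the output words that begin with $\pi$ and delete this prefix.

Under the true joint law, this completion reproduces $\Gamma_d$ exactly, because conditioning each tree on its own message preserves independence. The winning probability thus drops by at most $\sqrt{Cb/A}$, which completes the induction. For $d=t+1$ and $A=4C^5b$, the bound (4) is at most $1/C$.

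### 5.3. From Guesses to Selections

Put $n_0=1$. For $0\le j\le c$, call the $n_j$-th selected item of engine $c$ a *marker*, if it exists. Each engine knows its own markers and can output their words. Hence all markers lie in decoys with probability at least $1-1/C$. We bound the quality on this event.

Call a selected item of engine $c$ *visible* if its position in the final list is at most $D^2n_c$. Later positions have weight at most $2W(n_c)/(D^2n_c)$, and the engine has $Dn_c$ items. So all invisible items together contribute at most $2C/D\le1$.

If engine $c$ has $e\ge1$ visible items, let $j\le c$ be largest with $n_j\le e$, and call $k=c-j$ its *level*. By (3), its visible items contribute at most $W(e)/W(n_c)\le4^{1-k}$.

Take two engines $c$ and $c'\ge c+k+1$ of level $k$. The $n_{c-k}$-th selected item of $c$ is visible, so its position is at most $D^2n_c<n_{c+1}$. The $n_{c'-k}$-th selected item of $c'$ has position at least $n_{c'-k}\ge n_{c+1}$. Thus the engines of level $k$ in one residue class modulo $k+1$ give a sequence of decoys with increasing keys and indices. There are therefore at most $8(k+1)\sqrt T$ engines of level $k$, and
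$$Q\le1+8\sqrt T\sum_{k\ge0}(k+1)4^{1-k}\le1+64\sqrt T .$$

On the remaining event, each engine contributes at most $W(Dn_c)/W(n_c)\le2$. So $\mathbb E\,Q\le3+64\sqrt T\le67\sqrt T$. Dividing by $C/2$ and including the rounding factor 2 proves Lemma 5. ∎

### 5.4. Choosing the Weights

In both proofs below, take $C=\lceil(300/\alpha)^2\rceil(t+1)$. Lemma 5 then excludes $\alpha$-approximation whenever (3) holds.

*Proof of Theorem 2.* Let $b=\lfloor n^{1/(6C(t+1))}/(4C^5)\rfloor$. It suffices to show that bandwidth greater than $b$ is necessary, so assume $b\ge1$. Put $G=3D^2$, $n_c=G^c$, $w_1=1$ and
$$w_j=\frac{3\cdot4^{c-1}}{G^c-G^{c-1}}\qquad\text{for }G^{c-1}<j\le G^c,\ c\ge1 .$$
These weights are non-increasing, and $W(n_c)=4^c$. Moreover,
$$W(D^2n_c)=4^c\Big(1+\frac{3(D^2-1)}{G-1}\Big)\le2\cdot4^c,\qquad D^2n_C\le D^{6C}\le n .$$
So (3) holds. ∎

*Proof of Theorem 4, part 2.* Let $b=\lfloor n^{1/((t+1)5^C)}/(4C^5)\rfloor$, and again assume $b\ge1$. Put $n_c=D^{2\cdot5^{c-1}}$. Then $D^2n_C\le D^{5^C}\le n$. For weights $1/j$, we have $\ln j\le W(j)\le1+\ln j$. Since $n_c\ge D^2$ and $\ln n_c\ge4$,
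$$W(D^2n_c)\le W(n_c)+\ln D^2\le2W(n_c),\qquad W(n_{c+1})\ge5\ln n_c\ge4W(n_c).$$
So (3) holds, and bandwidth greater than $b$ is necessary. ∎

The last construction also applies with $t=0$, $b=1$ and $C=\Theta(\log\log n)$. It gives a distribution of lists on which every local rule based on keys and exact relevances obtains only an $O(1/\sqrt{\log\log n})$ fraction of the optimal DCG-RR.

## 6. Conclusions

For additive measures with non-increasing weights, a distributed architecture does not force selection to be local. Polylogarithmic communication per engine recovers a $1-\varepsilon$ fraction of the global optimum on every list. For fixed $\varepsilon$, one round suffices for DCG@$k$ and RBP, while DCG-RR takes $\Theta(\log\log n)$ rounds and worst-case weights take $\Theta(\sqrt{\log n/\log\log n})$.

These results are asymptotic. The polylogarithmic factors and the constants in the lower bounds are large, and we have not evaluated the protocols experimentally. The optimal dependence on $\varepsilon$, the case of a bounded number of engines, and non-additive measures such as ERR remain open.
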